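# SGD Noise Provably Defeats a Shortcut Spurious Feature in the XOR Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent tends to learn a simple spurious feature ahead of a complex signal. We prove that the sampling noise of SGD can reverse this order. We study two-layer ReLU networks trained from small initialization on the logistic loss, with XOR labels on the $d$-dimensional hypercube and one coordinate correlated with the label. Large-batch SGD is known to learn this shortcut first. We precede it by a warm-up of $O(d\log d)$ ordinary single-sample steps of size $\zeta/d$. For $\zeta\le\sqrt{8/(\pi e)}$ and a long enough warm-up, the outcome has a sharp threshold. Worst-group accuracy tends to $1$ if the correlation is below $\frac{\zeta}{2}W\big(\frac{8}{\pi\zeta^2}\big)$, where $W$ is the Lambert function, and to $0$ if it is above. Success takes $d\cdot\mathrm{polylog}(d)$ samples, whereas without the warm-up worst-group accuracy stays near $0$ for polynomially long. The largest correlation that such a warm-up overcomes is $\sqrt{2/(\pi e)}\approx0.484$. For stronger constant correlations, the warm-up lets Just Train Twice succeed with an upweighting factor that is wrong by a factor of up to $2.87$.

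## 1 Introduction

A classifier that relies on a *shortcut*, a simple feature that usually agrees with the label, fails on the minority of inputs where the two disagree [7, 16]. The usual explanation is that simple features are learned first and then starve the others of gradient.

LaBonte and Muthukumar [9] made this explanation rigorous for a ReLU network learning XOR in the presence of a linear shortcut. With batches large enough to track the population gradient, the shortcut wins the early race at every constant correlation strength. They leave open the long-run outcome at constant correlation, and they list batch size one as beyond their techniques. Meanwhile, experiments show that robustness to shortcuts depends strongly on the learning rate [2]. This raises the question of whether the noise in SGD can change which feature is learned.

We show that it can, in the same data model and network, and we locate the threshold. The shortcut suppresses XOR by taking control of every ReLU gate. Single-sample noise accumulates in the irrelevant coordinates in proportion to the shortcut weight, which keeps the gates uncertain. The XOR signal then grows at an exponential rate that can exceed the rate of the shortcut.

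> Our **main contributions** are the following.
>
> - We prove that unmodified SGD noise can move worst-group accuracy from $o(1)$ to $1-o(1)$. Both layers are trained together from random initialization, with no injected noise, regularizer or group labels. To our knowledge, this is the first such separation between small-batch and large-batch training.
> - We find the exact thresholds in the correlation strength and the warm-up length, at every noise level up to the optimal one.
> - We deduce an end-to-end guarantee for Just Train Twice [11] at every constant correlation strength.

**Novelty of techniques.** The analyses in [8, 9] treat minibatch noise as an error term. Here it enters the dynamics at leading order, and three new arguments are needed. First, the noise itself keeps the weights spread over many coordinates, which gives a Gaussian approximation at the $d^{-1/2}$ scale of the initial signal. Second, an explicit invariant cone carries the resulting four-dimensional system through its nonlinear transition. Third, a concavity argument shows that one aligned neuron per XOR cluster suffices for convergence, even if the clusters are polynomially imbalanced.

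**Notation.** Asymptotics are in $d$. Positive constants $c,C$ may change between lines. They may depend on $\lambda,\zeta,\beta,C_0$ below, but not on $\alpha$. We write $\phi,\Phi$ for the standard Gaussian density and distribution function, and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. Note that $\max_u u\phi(u)=\phi(1)=0.2419\ldots$

### 1.1 Related Work

**Spurious feature learning.** The closest work is [9], whose model and weight decomposition we use. Early learning of spurious features is also studied in [14, 18]. Small initialization aligns neurons before the output grows [13], and this can leave a ReLU network at a linear predictor [5]. The failure half of our theorem is an instance of that effect.

**Feature learning without spurious correlations.** Glasgow [8] proved that minibatch SGD learns XOR from $d\cdot\mathrm{polylog}(d)$ samples. We borrow her small-output approximation and her idea of letting aligned neurons outgrow the rest. Our use of logarithmic norms as a potential is in the spirit of [17]. The correction to gradient flow at step size $1/d$ is due to [15, 4], and the $d\log d$ escape argument follows [3].

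**Noise and large learning rates.** Li, Wei and Ma [10] showed that a large initial learning rate changes the order in which patterns are learned. They inject Gaussian noise and freeze the second layer, and their noise favors the *linear* pattern. Lu et al. [12] obtain weak-feature learning from large-step oscillations. Barsbey et al. [2] attribute the robustness they observe to confident mispredictions, whereas our mechanism acts while the output is nearly zero. Small batches are known to be more powerful than full batches on specially engineered networks [1]. For a ReLU example in which they do worse than gradient flow, see [19].

## 2 Setting

### 2.1 Data

Fix $\lambda\in(0,\frac12)$ and put $\varepsilon=\frac12-\lambda$. Under $P_d(\lambda)$, the coordinates $x_i$ with $i\ne3$ are independent uniform signs, and the label is $y=-x_1x_2$. Independently of these, $x_3=y$ with probability $1-\lambda$, and $x_3=-y$ otherwise. The shortcut has correlation $\mathbb E[yx_3]=2\varepsilon$, and $\mathbb E[xx^\top]=I_d$.

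Let $\xi$ be the part of $x$ in coordinates $i>3$. Put $\mu_1=e_1-e_2$ and $\mu_2=e_1+e_2$. The first two coordinates place $x$ in one of four *clusters* $\pm\mu_1,\pm\mu_2$. We write $\mathrm{Acc}_{\rm maj}$ and $\mathrm{Acc}_{\rm min}$ for the accuracy conditional on $x_3=y$ and on $x_3=-y$.

### 2.2 Model and Training

The network is $f(x)=\frac1p\sum_{j=1}^pa_j\sigma(w_j^\top x)$, where $\sigma$ is the ReLU and $\sigma'(0)=\frac12$. Initially the $w_j$ are uniform on the sphere of radius $\theta$ and the $a_j$ are uniform on $\{\pm\theta\}$, all independently. The margin is $\gamma=yf(x)$ and the loss is $2\log(1+e^{-\gamma})$. Put $g(\gamma)=2/(1+e^\gamma)$. With the mean-field scaling of [8, 9], a step of size $\eta$ on a fresh batch of size $m$ is

$$w\leftarrow w+\eta a\hat v,\qquad a\leftarrow a+\eta w^\top\hat v,\qquad \hat v=\frac1m\sum_{x\in\text{batch}}g(\gamma(x))\,y\,\sigma'(w^\top x)\,x. \tag{1}$$

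*Time* means the sum of the step sizes so far. Training has two parts.

- The **warm-up** uses batch size $1$ and step size $\zeta/d$ until time $T_0=\beta\log d$.
- The **main run** uses batch size $m$ and step size $\eta$ for a further time $H$.

### 2.3 Feature Learning Analysis

For a neuron with $a\ge0$, define

$$s=\mu_1^\top w,\qquad q=\mu_2^\top w,\qquad b=w_3,\qquad r=\|w_\perp\|,$$

where $w_\perp$ is the part of $w$ in coordinates $i>3$. These are the signal, opposing, spurious and orthogonal components. Put $w_{\rm sig}=s\mu_1/2$ and $R=\|w-w_{\rm sig}\|$.

Negating $(x_1,x_3)$ preserves $P_d(\lambda)$ and flips $y$. We use this reflection to define the same quantities when $a<0$. Negating $(x_1,x_2)$ preserves both $P_d(\lambda)$ and $y$. Hence single-neuron statements need only be proved for $a\ge0$ and one sign of $s$. The signs of $a$ and $s$ determine the neuron's *type*, which is the cluster toward which $w_{\rm sig}$ points.

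## 3 Main Result

**Assumption 3.1.** The numbers $\lambda\in(0,\frac12)$, $\zeta>0$, $\beta\ge0$ and $C_0\ge1$ are fixed, and

$$1\ll p\le d^{C_0},\qquad \log^2d\le H\le d^{C_0},\qquad d^{-10C_0}\le\eta\le H^{-10},\qquad m\ge dH^{21}.$$

The initialization scale is $\theta=d^{-\alpha}$, for a constant $\alpha$ that is large enough in terms of $\lambda,\zeta,\beta,C_0$.

The outcome is governed by the difference between the growth rates of the signal and the shortcut,

$$\Delta=\sqrt{\frac{2\varepsilon}{\pi\zeta}}\;e^{-2\varepsilon/\zeta}-\varepsilon .$$

**Theorem 3.2.** *Under Assumption 3.1, with probability $1-o(1)$, the following holds at every iteration in the second half of the main run.*

*(i) If $2\beta\Delta>1$ and $\varepsilon\zeta<2/(\pi e)$, then*

$$\mathrm{Acc}_{\rm maj}\ge1-d^{-\omega(1)},\qquad \mathrm{Acc}_{\rm min}\ge1-d^{-\omega(1)},\qquad \sum_jR_j^2=o\Big(\sum_j\|w_j\|^2\Big).$$

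*(ii) If $2\beta\Delta<1$, then*

$$\mathrm{Acc}_{\rm maj}\ge1-d^{-\omega(1)},\qquad \mathrm{Acc}_{\rm min}\le d^{-\omega(1)}.$$

Part (i) is the main statement, and part (ii) shows that its threshold is exact. The proof is completed in Appendix D.

**Remark 3.3 (The phase boundary).** With $u_0=\sqrt{4\varepsilon/\zeta}$ we have $\Delta=u_0\phi(u_0)-\varepsilon$. Thus $\Delta>0$ exactly when $u_0^2e^{u_0^2}<8/(\pi\zeta^2)$, that is, when

$$1-2\lambda<\frac\zeta2\,W\!\Big(\frac{8}{\pi\zeta^2}\Big).$$

The right side is largest at $\zeta_*=\sqrt{8/(\pi e)}\approx0.968$. Since $\Delta>0$ forces $\varepsilon<\phi(1)$, the second condition in (i) is automatic for $\zeta\le\zeta_*$. Some warm-up therefore succeeds if and only if

$$\lambda>\frac12-\frac1{\sqrt{2\pi e}}\approx0.258.$$

**Remark 3.4 (Noise is the cause).** One may take $H=\log^2d$ and $\eta=\zeta/d$, so that the step size never changes. The successful run then differs from the failing run with $\beta=0$ only by $O(d\log d)$ initial steps at batch size one. Taking instead $\eta=H^{-10}$ and $m=\lceil dH^{21}\rceil$ gives success with $d\cdot\mathrm{polylog}(d)$ samples. Taking $\beta=0$ and $H=d^{C_0}$ shows that large-batch failure lasts for polynomial time.

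The dynamics have three phases.

- **Phase I** is the warm-up. Every neuron approaches a ray on which $b/r=u_0$, and there $s/r$ grows like $d^{-1/2}e^{\Delta t}$.
- **Phase II** is the part of the main run in which the output is still small. The network becomes dominated by pure signal neurons in case (i), and by pure shortcut neurons in case (ii).
- **Phase III** fits the loss using the features selected in Phase II.

## 4 Proof Sketch

### 4.1 Phase I Proof Sketch

**Why noise keeps the gates open.** While $s$ is negligible, $\dot a=\varepsilon b$ and $\dot b=\varepsilon a$, so $a\approx b\propto e^{\varepsilon t}$. A sample activates the neuron about half the time, and then adds about $\eta^2a^2d$ to $r^2$. Hence $\frac{d}{dt}r^2\approx\zeta a^2/2$, and $b/r\to u_0$. With large batches $r$ would stay fixed and $b/r$ would diverge.

**Why the signal can win.** The signal gradient comes from inputs near the gate boundary, which gives $\dot s\approx(a/r)\phi(b/r)s$. On the ray this rate is $u_0\phi(u_0)$. With too little noise the gate is rarely in doubt, and with too much the signal is diluted. When the rate exceeds $\varepsilon$, the signal makes up its initial deficit of $d^{-1/2}$ in time $\log d/(2\Delta)$. An invariant cone then shows that $s/b$ keeps increasing until $s\ge b$.

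### 4.2 Phase II and III Proof Sketch

**Why the advantage survives the end of the noise.** From inside the cone, the noiseless flow converges to the pure signal direction. This is the direction of fastest growth, so neurons that miss it become negligible.

**Why the shortcut does not return.** For aligned neurons the margin is concave in $\xi$, so gradient descent cannot increase the total orthogonal weight. A neuron's signal then grows about twice as fast as its other components can, however the loss is distributed over the groups.

## 5 The Strong Correlation Case: How Accurate Must Reweighting Be?

Just Train Twice [11] trains once, upweights the misclassified points by a factor $\Lambda\ge1$, and trains again from scratch. We use $\beta=0$ in the first run and implement the weights by rejection sampling. The factor that balances the groups exactly is $(1-\lambda)/\lambda$. Let $\varrho=\Lambda\lambda/(1-\lambda)$ measure the mistuning.

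**Corollary 5.1.** *Fix any $\lambda\in(0,\frac12)$ and any $\Lambda$ with $\varrho\ne1$. Let both runs satisfy Assumption 3.1, with $m\le\mathrm{poly}(d)$ and $\alpha$ large enough also in terms of $\Lambda$. Then the following hold with probability $1-o(1)$.*

*(i) If $1/2.87\le\varrho\le2.87$ and the second run uses $\zeta=\zeta_*$ with $\beta$ large enough, its final worst-group accuracy is $1-o(1)$.*

*(ii) If the second run has no warm-up, its final worst-group accuracy is $o(1)$.*

*Proof.* By Theorem 3.2(ii), the first error set equals the minority group up to probability $d^{-\omega(1)}$. So the polynomially many reweighted samples can be coupled with samples from $P_d(\lambda')$, where $\lambda'=\varrho/(1+\varrho)$. If $\lambda'>\frac12$, negate $x_3$, which exchanges the groups. In case (i) we have $|\frac12-\lambda'|<\phi(1)$. Now apply Theorem 3.2 and Remark 3.3. ∎

## 6 Discussion

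In this model, the priority of the simpler feature depends on the optimizer's noise level. The choice of feature is made while the loss is indistinguishable from its initial value. The useful noise is stored in coordinates that carry no information about the label, and it is removed later. Corollary 5.1 also suggests a division of labor in debiasing: reweighting need only weaken a shortcut enough for SGD noise to overcome it.

## References

[1] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.

[2] M. Barsbey, L. Prieto, S. Zafeiriou, T. Birdal. Large learning rates simultaneously achieve robustness to spurious correlations and compressibility. ICCV, 2025.

[3] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

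[4] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS, 2022.

[5] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.

[6] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[7] R. Geirhos et al. Shortcut learning in deep neural networks. Nature Machine Intelligence, 2020.

[8] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. ICLR, 2024.

[9] T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.

[10] Y. Li, C. Wei, T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS, 2019.

[11] E. Z. Liu et al. Just Train Twice: improving group robustness without training group information. ICML, 2021.

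[12] M. Lu, B. Wu, X. Yang, D. Zou. Benign oscillation of stochastic gradient descent with large learning rates. ICLR, 2024.

[13] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[14] G. Qiu, D. Kuang, S. Goel. Complexity matters: feature learning in the presence of spurious correlations. ICML, 2024.

[15] D. Saad, S. Solla. On-line learning in soft committee machines. Physical Review E, 1995.

[16] H. Shah, K. Tamuly, A. Raghunathan, P. Jain, P. Netrapalli. The pitfalls of simplicity bias in neural networks. NeurIPS, 2020.

[17] M. Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. ICLR, 2023.

[18] Y. Yang, E. Gan, G. K. Dziugaite, B. Mirzasoleiman. Identifying spurious biases early in training through the lens of simplicity bias. AISTATS, 2024.

[19] R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, T. Che. Rare gate disagreements can limit plasticity: when gradient flow mispredicts finite-batch SGD. arXiv:2610.11475.

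# Appendix

Let $v$ be the conditional mean of $\hat v$, and let $v^0=\mathbb E[y\sigma'(w^\top x)x]$ be its value when $f=0$. We also write

$$\tau=\frac\zeta4,\qquad \delta=H^{-10},\qquad \mathcal M=\frac1p\sum_j\|w_j\|^2,$$

$$Z^2=a^2+\|w\|^2,\qquad Q=\|w\|^2-a^2,\qquad \ell=\frac{\|w_\perp\|_\infty+|q|}{r}.$$

The elementary bounds of Lemma E.1 are used throughout.

## A $L_0$ Analysis

### A.1 Gradient Computation

Put $\Psi(w)=\mathbb E[y\sigma(w^\top x)]=w^\top v^0$. Let $X=b+w_\perp^\top\xi$, and $X_i=X-w_ix_i$ for $i>3$.

**Lemma A.1.** *With ties counted with weight $\frac12$,*

$$\begin{aligned}
\Psi&=\varepsilon b+\tfrac14\mathbb E(|s|-|X|)_+-\tfrac14\mathbb E(|q|-|X|)_+,\\
\mu_1^\top v^0&=\tfrac12\operatorname{sgn}(s)\Pr(|X|<|s|),\qquad \mu_2^\top v^0=-\tfrac12\operatorname{sgn}(q)\Pr(|X|<|q|),\\
v^0_3&=\varepsilon-\tfrac14\mathbb E[\operatorname{sgn}X;|X|<|s|]+\tfrac14\mathbb E[\operatorname{sgn}X;|X|<|q|],\\
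v^0_i&=\tfrac18\operatorname{sgn}(w_i)\sum_\pm\big[\Pr(|X_i\pm s|<|w_i|)-\Pr(|X_i\pm q|<|w_i|)\big]\quad(i>3),\\
\mathbb E\sigma'(w^\top x)&=\tfrac12+2\varepsilon(v_3^0-\varepsilon).
\end{aligned}$$

*Proof.* Write $\sigma(t)=(t+|t|)/2$. The linear half contributes $\varepsilon b$. Given $(x_1,x_2,x_3)$, the variable $|bx_3+w_\perp^\top\xi|$ has the law of $|X|$. The formula for $\Psi$ follows from $\frac12(|X+s|+|X-s|)=|X|+(|s|-|X|)_+$.

Since $\sigma'(0)=\frac12$, each $e^\top v^0$ is the mean of the two one-sided derivatives of $\Psi$ along $e$. This gives the next four formulas.

Finally, $P_d(\lambda)$ has density $1+2\varepsilon yx_3$ with respect to the uniform law, under which $\sigma'(w^\top x)$ has mean $\frac12$. So $\mathbb E\sigma'=\frac12+2\varepsilon\mathbb E_{\rm unif}[yx_3\sigma']$ and $v_3^0=\varepsilon+\mathbb E_{\rm unif}[yx_3\sigma']$. ∎

**Lemma A.2.** *Let $\varepsilon<\frac14$ and $s\ge0$.*

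*(i) We have $\Psi\le\|w\|/\sqrt8$. If $R>s/4$, then $\Psi\le(1/\sqrt8-c)\|w\|$.*

*(ii) If $R\le s/4$, then*

$$|\Psi-s/4|\le\tfrac34R,\qquad \mu_1^\top v^0\ge\tfrac12(1-R^2/s^2),\qquad (w-w_{\rm sig})^\top v^0\le\frac{R^2}{4s}-cR.$$

*Proof.* (i) Pairing $\xi$ with $-\xi$ gives $\mathbb E(s-|X|)_+\le\max(s-|b|,s/2)$. Hence

$$\Psi\le\max\Big(\frac s4,\ \frac s8+\frac{|b|}4\Big)\le\max\Big(\frac{\|w_{\rm sig}\|}{\sqrt8},\ \sqrt{\tfrac3{32}}\,\|w\|\Big).$$

(ii) Let $M=\mathbb E\max(|q|,|X|)$. The Jensen and Khintchine inequalities give $\max(|b|,cR)\le M\le\sqrt2R$. The first claim follows from $\Psi=\varepsilon b+\frac14\mathbb E\max(s,|X|)-\frac14M$. The second is Chebyshev's inequality. Differentiating along $w-w_{\rm sig}$ gives

$$(w-w_{\rm sig})^\top v^0\le\varepsilon b+\tfrac14\mathbb E[|X|;|X|\ge s]-\tfrac14M\le \frac{R^2}{4s}-\big(\tfrac14-\varepsilon\big)M. \qquad∎$$

### A.2 The Gaussian System

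In this subsection $q=0$ and $X=b+rG$, with $G$ standard Gaussian. For $s\ge0$ put $u=b/r$, $k=s/r$, $N^2=b^2+s^2/2$, and

$$P=\Pr(|X|<s),\qquad I=\tfrac14\mathbb E(s-|X|)_+,\qquad J=-\partial_bI,\qquad D=\partial_rI.$$

With $h(t)=e^{-t^2/2}\cosh(ut)$, these are

$$\begin{aligned}
P&=2\phi(u)\int_0^kh(t)\,dt,& I&=\frac r2\phi(u)\int_0^k(k-t)h(t)\,dt,\\
J&=\frac12\phi(u)\int_0^kh(t)\tanh(ut)\,dt,& D&=\frac12\phi(u)\,(h(k)-1).
\end{aligned} \tag{2}$$

The same formulas extend them smoothly to $s<0$. Euler's identity reads $I=sP/4-bJ+rD$. We will show that the warm-up follows

$$\dot a=\varepsilon b+I,\qquad \dot b=a(\varepsilon-J),\qquad \dot r=aD+\frac{\tau a^2(1-4\varepsilon J)}r,\qquad \dot s=\frac{aP}2. \tag{3}$$

This system is homogeneous, and it is smooth for $r>0$. On the plane $s=0$ it reduces to $\dot a=\varepsilon b$, $\dot b=\varepsilon a$ and $\frac d{dt}r^2=2\tau a^2$. Solving explicitly, the *shortcut ray* $(a,b,r,s)\propto(u_0,u_0,1,0)$ is asymptotically stable in direction within this plane. It attracts the initial state $(1,0,1,0)$. Here $u_0^2=\varepsilon/\tau$.

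**Lemma A.3.** *Suppose $\Delta>0$ and $\varepsilon\zeta<2/(\pi e)$. There is a closed cone $\mathcal K\subset\{b\ge0,\ s\ge0\}$ on which $a\asymp r\asymp N\asymp\dot a$, with the following properties.*

*(i) Relative to $\{s\ge0\}$, the interior of $\mathcal K$ contains the shortcut ray. The flow (3) maps $\mathcal K\setminus\{0\}$ into this interior at all positive times.*

*(ii) On $\mathcal K\cap\{0<s\le b\}$ we have $\frac d{dt}\log(s/b)\ge c$.*

*(iii) From any nonzero point of $\mathcal K\cap\{s\ge b\}$, the flow (3) with $\tau=0$ reaches $R\le s/5$ in bounded time. On the way, $a\asymp r\asymp N$.*

*Proof.* Let $U=\max(u_0,1)$ and $L=\min(u_0,1)$. Since $\Delta>0$, we have $\varepsilon<U\phi(U)\le\phi(1)<\frac14$. Since $\varepsilon=u_0\sqrt{\varepsilon\tau}$ and $\varepsilon\tau<\phi(1)^2$, we also have $\varepsilon<L\phi(1)$. Choose $\kappa>1$ so close to $1$ that, with $n=L/\kappa^2$,

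$$\varepsilon<\min\{n\phi(1),\ \kappa U\phi(\kappa U)\}. \tag{4}$$

For a small $\iota>0$, define $\mathcal K$ by $s\ge0$ and

$$0\le b\le\kappa a,\quad b\le\kappa Ur,\quad a^2\le\kappa^2\big(b^2+\kappa^2U^2s^2/2\big),\quad nr\le N,\quad a\ge\iota N,\quad r\ge\iota^2N.$$

The shortcut ray satisfies these inequalities strictly.

(i) Write $'$ for $a^{-1}\frac d{dt}$. On $\mathcal K$ we have $I\ge0$ and $0\le J\le\frac14$. We check that the field points strictly inward on each face.

- At $b=0$ we have $b'=\varepsilon>0$. At $b=\kappa a$ we have $\kappa^2aa'-bb'\ge(\kappa^2-1)\varepsilon b>0$.
- At $u=\kappa U$ we have $\tau au/r=\tau u^2a/b\ge\kappa\varepsilon$. So $ur'-b'>uD+(1-4\varepsilon^2)J\ge0$, by Lemma E.3(a).
- Lemma E.3(b) and $u\le\kappa U$ give $0<aa'\le bb'+\kappa^2U^2ss'/2$. As $\kappa>1$, this handles the upper bound on $a^2$.
- At $nr=N$, normalize $r=1$. From $a\le\kappa^2UN$ and $\tau UL^2\le\varepsilon$ we get $n^2\tau a<\varepsilon N$. Euler's identity gives $NN'=\varepsilon b+I-D$. Therefore
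$$NN'-n^2rr'>I-(1+N^2)D-\varepsilon(N-u)\ge0,$$
by Lemma E.3(c) and (4).
- By compactness, $\varepsilon b+I\ge cN$ whenever $b\ge0$ and $nr\le N$. Also $|N'|,|D|\le C$. So $a'\ge c/\iota$ at $a=\iota N$, and $r'\ge c/\iota-C$ at $r=\iota^2N$. Both suffice for small $\iota$.

(ii) We have $\frac d{dt}\log(s/b)=(a/b)(F-\varepsilon)$, where $F=uP/(2k)+J$. By Lemma E.3(d), $F$ is at least the minimum in (4).

(iii) Let $\tau=0$. We first check that $\{0\le b\le s,\ nr\le N\}$ is invariant while $r>0$. The face $b=0$ is as before. At $nr=N$ we have $r'=D\le0<N'$. At $b=s$,

$$F=\tfrac14\big(\Phi(2u)-\tfrac12\big)+\tfrac12\big(\Phi(u)-\tfrac12\big).$$

This increases in $u$, and by Lemma E.3(d) it is at least $n\phi(1)>\varepsilon$ at the smallest permitted $u$.

Now normalize $s=1$. Euler's identity gives $RR'=\varepsilon b-\frac14\mathbb E[|X|;|X|<1]$. Hence

$$\Big(\log\frac sR\Big)'=\frac{Y-\varepsilon b}{R^2},\qquad Y=\tfrac12R^2P+\tfrac14\mathbb E[|X|;|X|<1]\ge\tfrac12R^2P+\tfrac14(b-R^2)_+ .$$

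Since $b\le1$, we have $P\ge\Phi(2/r)-\frac12$. There are two cases.

- If $r\le0.9$, then $P\ge0.486$, so $Y\ge\frac b2\min(P,\frac12)\ge0.243\,b$.
- If $r\ge0.9$, then $Y\ge brP\ge b\int_0^2\phi(t/r)\,dt\ge0.43\,b$.

As $\varepsilon<0.242$, both give $Y-\varepsilon b\ge cY$. Thus $(\log(s/R))'\ge c(\log s)'$.

In the invariant region $P\ge c$ and $a$ increases, so $s$ grows at least linearly. Hence $R\le s/5$ after bounded time. Until then $\dot r\ge-a\phi(u)/2\ge-ar/R$, so $r$ loses at most a constant factor. ∎

## B Phase I Induction

The *drift* of a process is its conditional expected increment divided by the step size. By (1), $\log Z$ has drift $O(1)$ during the warm-up. By Lemma E.1(iv), with probability $1-d^{-\omega(1)}$, every $Z_j$ changes by a bounded factor per unit time. Thus

$$Z_j\le\theta d^C\qquad\text{for all }j\text{ and all }t\le T_0. \tag{5}$$

For large $\alpha$ it follows that $g=1+O(1/d)$ on every input, and that $\|v-v^0\|\le1/d$.

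Call a neuron *$A$-regular* up to time $t$ if $\min(a(t'),r(t'))\ge\|w(t'')\|/A$ for all $t''\le t'\le t$.

**Lemma B.1.** *Fix $A$. With probability $1-d^{-\omega(1)}$, every neuron satisfies the following during the warm-up, for as long as it is $A$-regular.*

*(i) $\|w_\perp\|_1\ge cr\sqrt d$.*

*(ii) $\ell\le d^{-1/3}$.*

*(iii) The drift of $(a,b,r,s)$ is given by (3) up to $O(d^{-1/3}r)$. For $s$, the error is $O(d^{-1/3}|s|+d^{-1/2}r)$.*

*Consequently, on any time interval of bounded length, $(a,b,r,s)$ stays within $o(r)$ of the solution of (3) started at the same point.*

*Proof.* (i) Fix $t$, let $t_0=\max(t-1,0)$, and freeze $\bar r=r(t_0)$. On $[t_0,t]$ we have $a\asymp r\asymp\bar r$. For a small constant $\nu$, consider

$$\Xi=\frac1{d-3}\sum_{i>3}\sqrt{dw_i^2/\bar r^2+\nu^2}.$$

Expand one step to second order. Since $\|\nabla\Xi\|\le C/\bar r$, the first-order drift is at least $-C$. Every rescaled coordinate $\sqrt d\,w_i/\bar r$ moves by $\pm\zeta d^{-1/2}(a/\bar r)g\sigma'$, so the third-order remainder contributes drift $O_\nu(d^{-1/2})$.

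For the second-order term, note that $\mathbb E\sigma'^2\ge\lambda/4$, because $P_d(\lambda)$ has density at least $2\lambda$. The second derivative of $\sqrt{z^2+\nu^2}$ is $\nu^2(z^2+\nu^2)^{-3/2}$. By Jensen's inequality, the second-order drift is at least $c\nu^2/\Xi^3$.

For small $\nu$, the total drift therefore exceeds $1$ whenever $\Xi\le4\nu$. The martingale part is $o(1)$. So $\Xi$ reaches $4\nu$ in less than unit time and then stays above $3\nu$. At time $0$ it already exceeds $4\nu$. Hence $\Xi(t)\ge3\nu$, and $\sqrt{z^2+\nu^2}\le|z|+\nu$ gives (i).

We prove (ii) and (iii) together, working up to the first violation of (ii). Apply Lemma E.2 to the interval probabilities in Lemma A.1, noting that $\ell\ge d^{-1/2}$. This gives

$$\begin{aligned}
\mu_1^\top v^0&=P/2+O(\ell|s|/r+d^{-1/2}),& v^0_3&=\varepsilon-J+O(\ell),\\
v_i^0&=(D+O(\ell))\,w_i/r+O(d^{-1/2}),& \Psi&=\varepsilon b+I+O(\ell r),
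\end{aligned}$$

and $\mathbb E\sigma'^2=\frac12(1-4\varepsilon J)+O(\ell)$. Subtract the first three coordinates from $\Psi=w^\top v^0$ and use Euler's identity. This gives $w_\perp^\top v^0=rD+O(\ell r)$. The drift of $r^2$ is

$$2a\,w_\perp^\top v+\zeta a^2\,\tfrac{d-3}d\,\mathbb E[g^2\sigma'^2].$$

These estimates prove (iii).

They also show that the drift of $w_i/r$ is

$$-\Big(\frac{\tau a^2(1-4\varepsilon J)}{r^2}+O(\ell)\Big)\frac{w_i}r+O(d^{-1/2}).$$

This points toward zero, up to $O(d^{-1/2})$. Summing from the last sign change, or from time $0$, Lemma E.1(iv) gives $|w_i|/r=O(d^{-1/2}\log^3d)$. The drift of $q$ also points toward zero, up to $O(r/d)$. Summing over unit intervals and using regularity gives the same bound on $|q|/r$. So (ii) is never violated.

The last claim follows from (iii), Lemma E.1(iv) and Grönwall's inequality. ∎

Distances between states are henceforth measured after scaling to unit norm.

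**Proposition B.2.** *With probability $1-o(1)$, the following holds at time $T_0$.*

*(i) In case (i) of Theorem 3.2, there are four neurons, one of each type, that lie within $o(1)$ of $\mathcal K\cap\{s\ge b\}$ and have $\ell=o(1)$ and $s\ge c\theta$. We call them seeds.*

*(ii) In case (ii), every neuron has $\ell=o(1)$. It lies within $o(1)$ of the shortcut ray if $\beta>0$, and of $(1,0,1,0)$ if $\beta=0$.*

*Proof.* Fix a small $\nu>0$. The first three equations of (3) differ from their restrictions to $s=0$ by $O(k^2r)$. Apply Lemma B.1 on successive bounded intervals, and use the stability of the shortcut ray. This gives constants $k_0,t_1$ with the following property. Until $|k|$ reaches $k_0$, the state stays near the planar orbit, and after time $t_1$ it is as close to the ray as we wish. Along this orbit $a\asymp r\asymp\|w\|$, and $a$ grows exponentially after bounded time. So regularity persists for a large fixed $A$.

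During this period the drift of $k$ is $\Delta_tk+O(d^{-1/2})$, where

$$\Delta_t=\frac ar\phi(u)-\frac{\tau a^2}{r^2}+O(k^2+d^{-1/3}).$$

The coefficient $\Delta_t$ is predictable and bounded, and $|\Delta_t-\Delta|\le\nu$ for $t\ge t_1$.

(ii) Apply Grönwall's inequality between sign changes of $k$. It gives

$$|k(t)|\le Cd^{-1/2}\log^3(d)\,e^{(\max(\Delta,0)+\nu)t}.$$

If $2\beta\Delta<1$ and $\nu$ is small, this is at most $d^{-c}$ up to $T_0$. The claim follows.

(i) Since $p\to\infty$, there is $K\to\infty$ such that, with probability $1-o(1)$, each type contains a neuron with $k(0)\ge K/\sqrt d$. Select one of each type. Let $\Pi_t$ be the product of $1+(\zeta/d)\Delta_{t'}$ over the steps before $t$. Then $\Pi_t\ge ce^{(\Delta-\nu)t}$.

The process $k(t)/\Pi_t-k(0)$, stopped when $|k|$ reaches $k_0$, has total drift $O(d^{-1/2})$. Its martingale part has variance $O(1/d)$. By Doob's inequality, $k(t)\ge k(0)\Pi_t/2$ until the stopping time, with probability $1-O(K^{-2})$. So $k$ reaches $k_0$ by time $\frac{\log d}{2(\Delta-\nu)}+O(1)$, which is $T_0-\omega(1)$ for small $\nu$.

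The neuron is in $\mathcal K$ at time $t_1$. By Lemma A.3(i) and compactness, the time-one map sends $\mathcal K$ a fixed distance inside its relative interior. This absorbs the $o(1)$ tracking error. So the neuron lies in $\mathcal K$ after each further unit of time, and remains regular.

By Lemma A.3(ii), once $k\ge k_0$ the ratio $s/b$ reaches $1$ in bounded time. The time-one map sends $\mathcal K\cap\{s\ge b\}$ into $\{s>b\}$, so this condition persists in the same way. Regularity gives $s\ge c\theta$. ∎

## C Phase II Induction

From now on, a dot denotes the one-step increment divided by $\eta$. Let $T_1$ be the first time in the main run at which $\mathcal M\ge\delta$. Before $T_1$ we have $\|\hat v-v^0\|\le2\delta$. Norms grow at a bounded exponential rate, so (5) gives $T_1-T_0\ge c\alpha\log d$ for large $\alpha$.

**Lemma C.1.** *Suppose a neuron has $\ell=o(1)$ at time $T_0$. Consider a solution of (3) with $\tau=0$ that starts within $o(1)$ of its state and keeps $a\asymp r\asymp\|w\|$ for a bounded time. Then the neuron follows this solution within $o(1)$ for that time, and $\ell$ remains $o(1)$.*

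*Proof.* The Berry–Esseen theorem approximates each interval probability in Lemma A.1 within $O(\ell)$. So $\mu_2^\top v^0$ and all $v_i^0$ with $i>3$ are $O(\ell)$. By Grönwall's inequality, $\ell\le C(\ell(T_0)+\delta)$. As in Lemma B.1, the increments of $(a,b,r,s)$ then match (3) with $\tau=0$ up to $O(\eta(\ell+\delta)r)$. Apply Grönwall's inequality again. ∎

**Proposition C.2.** *In case (i), $T_1-T_0\le C\alpha\log d$. At time $T_1$ the neurons split into two classes.*

- *Aligned neurons have $R\le C\delta s$ and $Q\le C\delta s^2$. They include the seeds, which have $s\ge d^{-C}$.*
- *Residual neurons have $Z\le d^{C-c\alpha}$.*

*Proof.* Suppose a neuron has $R\le s/4$ at some time before $T_1$. Lemma A.2(ii) gives $\dot a\ge s/17$ and $a/4\le\dot s\le a$. Whenever $R\ge C\delta s$, it also gives $\dot R\le a(R/(4s)-c)$. So the condition $R\le s/4$ persists, and after bounded time $a\asymp s$ and $R\le C\delta s$. From then on

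$$\dot s=a\big(\tfrac12+O(\delta)\big),\qquad \dot a=s\big(\tfrac14+O(\delta)\big).$$

Thus $a+s/\sqrt2$ grows at exponential rate $1/\sqrt8+O(\delta)$.

By Proposition B.2, Lemma A.3(iii) and Lemma C.1, the seeds reach $R\le s/4$ in bounded time. Hence $T:=T_1-T_0\le C\alpha\log d$, and the seeds have $s(T_1)\ge c\theta e^{T/\sqrt8}$.

Call a neuron aligned if it reaches $R\le |s|/4$ by time $T_0+T/2$, and residual otherwise. An aligned neuron subsequently grows by a factor $d^{c\alpha}$. Since $\dot Q\le C\delta a^2$, it has $Q\le C\delta s^2$ at $T_1$.

Every neuron satisfies $\frac d{dt}\log Z\le\Psi_+/\|w\|+O(\delta)$, in the coordinates given by the current sign of $a$. By (5) and Lemma A.2(i), all neurons have $Z(T_1)\le\theta d^Ce^{T/\sqrt8}$. Residual neurons satisfy the same bound with an extra factor $e^{-cT}$. Finally $\mathcal M(T_1)\asymp\delta$, so these upper and lower bounds force $d^{-C}\le\theta e^{T/\sqrt8}\le d^C$. ∎

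Put $\bar w=w-w_3e_3$.

**Proposition C.3.** *In case (ii), $T_1-T_0\le C\alpha\log d$. At time $T_1$, every neuron has its initial sign of $a$, and satisfies $b>0$, $\|\bar w\|\le C\delta b$ and $Q\le C\delta b^2$.*

*Proof.* When $\tau=s=0$, the flow (3) fixes $r$, while $a,b\to\infty$ and $a/b\to1$. By Proposition B.2 and Lemma C.1, after bounded time $a/b\in[\frac12,2]$, and $z=\|\bar w\|/b$ is below any prescribed constant.

By Hoeffding's inequality, $\sigma'(w^\top x)=\mathbf 1\{x_3=1\}$ except with probability $2e^{-1/(2z^2)}$. Also $\mathbb E[yx;x_3=1]=\varepsilon e_3$. Hence

$$\|\hat v-\varepsilon e_3\|\le 2e^{-1/(4z^2)}+2\delta.$$

It follows that $a$ and $b$ grow exponentially, that $a/b$ stays in $[\frac12,2]$, and that $\dot z\le-cz+C\delta$. The claims follow from $T_1-T_0\ge c\alpha\log d$ and $\dot Q\le C\delta a^2$. ∎

## D Phase III Induction

Since $\gamma g(\gamma)\le1$, we have $\dot{\mathcal M}=2\mathbb E[g\gamma]+O(\delta\mathcal M)\le2+O(\delta\mathcal M)$. Thus $\mathcal M\le CH$ throughout. Put $\delta_1=\sqrt{\delta H^3}=H^{-7/2}$.

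Call $x$ *typical* at a given iteration if $|w_{j\perp}^\top\xi|\le r_j\log d$ for all $j$. By Hoeffding's inequality this fails with probability $d^{-\omega(1)}$, independently of the group.

**Proposition D.1.** *In case (i), throughout the second half of the main run, every typical $x$ has $\gamma(x)\ge c\log H$. Moreover $\mathcal M\ge c\log H$ and $\frac1p\sum_jR_j^2\le C\log\log H$.*

*Proof.* We maintain the following inductive hypothesis from time $T_1$:

$$\text{aligned: }\ |a|\ge\frac s2,\quad R\le\frac{3s}4,\quad r\le\frac s{\log^2d};\qquad\quad\text{residual: }\ Z\le\delta. \tag{6}$$

For an aligned neuron $j$ of type $\mu$, define $\chi_j(x)$ to be $1$ on cluster $\mu$, $0$ on cluster $-\mu$, and $-\sigma'(w_j^\top x)$ on the other two clusters. Sums below run over aligned neurons. Put

$$\bar\gamma(x)=\frac1p\sum_j|a_j|\chi_j(x)\,w_j^\top x,\qquad \bar g=g(\bar\gamma),\qquad g_\mu=\mathbb E[\bar g;\ \text{cluster }\mu].$$

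Under (6), typical inputs satisfy $a_jy\sigma'(w_j^\top x)=|a_j|\chi_j$ and $|\gamma-\bar\gamma|\le\delta$. Therefore

$$\dot w_j=|a_j|\big(\mathbb E[\bar g\chi_jx]+O(\delta)\big),\qquad \dot s_j=|a_j|\big(2g_\mu+O(\delta)\big). \tag{7}$$

In particular, $s_j$ never falls below $1-o(1)$ times an earlier value. It follows that $Q_j\le C\delta Hs_j^2$, which preserves $|a_j|\ge s_j/2$.

*Step 1: orthogonal components.* Fix $(x_1,x_2,x_3)$. Then $\bar\gamma$ is a linear function of $\xi$ minus a nonnegative combination of ReLUs, so it is concave. Since $g$ is positive and decreasing,

$$\bar g(\xi)\,\xi^\top\nabla\bar\gamma(\xi)\le\bar g(\xi)\big(\bar\gamma(\xi)-\bar\gamma(0)\big)\le\bar g(0)\big(\bar\gamma(\xi)-\bar\gamma(0)\big).$$

The right side has nonpositive mean, by Jensen's inequality. By (7), $\frac1p\sum_jr_j^2$ grows at rate $2\mathbb E[\bar g\,\xi^\top\nabla\bar\gamma]+O(\delta H)\le C\delta H$. So it stays below $C\delta H^2$. By Cauchy–Schwarz,

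$$\|\bar g(\xi)-\bar g(0)\|_{L^2}\le\frac1p\sum_j|a_j|r_j\le C\delta_1. \tag{8}$$

For each $j$ we have $\mathbb E[\bar g(0)\chi_j\,w_{j\perp}^\top\xi]\le0$, because $\chi_j$ is nonincreasing in $w_{j\perp}^\top\xi$. So (7) and (8) give $\frac d{dt}r_j^2\le C\delta_1s_j^2$. Hence $r_j^2/s_j^2\le C\delta_1H=o(\log^{-4}d)$.

*Step 2: spurious and opposing components.* On the two clusters orthogonal to $\mu$, we have $\chi_j(w_j-w_{j,\rm sig})^\top x=-\sigma(w_j^\top x)\le0$. Thus

$$\tfrac12\tfrac d{dt}R_j^2\le|a_j|g_\mu\,(|b_j|+r_j\log d)+O(\delta s_j^2).$$

When $R_j\ge0.6s_j$, comparison with (7) gives $\dot R_j\le0.6\dot s_j+O(\delta s_j)$. So $R_j\le(0.6+o(1))s_j$.

*Step 3: residual neurons.* The seed of type $\mu$ has $\frac d{dt}\log s\ge g_\mu-O(\delta)$ and $d^{-C}\le s\le C\sqrt{pH}$. Hence the time integral of $g_\mu$ is at most $C\log d$. By (8), every neuron satisfies

$$\tfrac d{dt}\log Z\le\mathbb E\big[\bar g\,|w^\top x|\big]/\|w\|+O(\delta)\le C\sum_\mu g_\mu+C\delta_1 .$$

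So residual neurons keep $Z\le d^{C-c\alpha}$, which is $o(\delta)$ for large $\alpha$. This closes the induction on (6).

*Step 4: margins.* Define

$$S_\mu=\frac1p\sum_{j\text{ of type }\mu}s_j^2,\qquad \gamma_\mu=\frac1p\sum_{j\text{ of type }\mu}|a_j|s_j,\qquad S=\max_\mu S_\mu,\qquad \mathcal R=\frac1p\sum_jR_j^2 .$$

Then $S_\mu/2\le\gamma_\mu\le2S_\mu$. Write $\bar\gamma=\gamma_\mu+E$ on cluster $\mu$. By (7),

$$\dot S_\mu=4\gamma_\mu g_\mu+O(\delta S_\mu),\qquad \dot{\mathcal R}=2\mathbb E[\bar gE]+O(\delta H).$$

On cluster $\mu$, the term $E$ is bounded above by a linear form in $(x_3,\xi)$. For one value of $x_3$, this form is nonpositive with probability at least $\frac12$. Hence $g_\mu\ge\frac\lambda8e^{-\gamma_\mu}$.

For typical $x$, (6) gives $E\le\gamma_\mu$. So $\bar gE\le2e^{-\gamma_\mu}E_+e^{-E}\le2e^{-\gamma_\mu}\min(1,\gamma_\mu)$. Combining these bounds,

$$\dot{\mathcal R}\le C\sum_\mu\min(1,\gamma_\mu)\,g_\mu+O(\delta H)\le C\sum_\mu\tfrac d{dt}\log(1+S_\mu)+O(\delta H).$$

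Thus $\mathcal R\le C\log(2+S)$. By Cauchy–Schwarz and (8), typical inputs satisfy

$$|E|\le C\sqrt{S\log(2+S)}+o(1). \tag{9}$$

If $S_\mu\ge S/2\ge C\log H$ for a large $C$, then (9) gives $\bar\gamma\ge S_\mu/4$ on typical inputs in cluster $\mu$. In that case $\dot S_\mu\le1/H$. Therefore $S=O(\log H)$ throughout.

On the other hand, $\frac d{dt}\log S_\mu\ge cH^{-1/4}$ while $S_\mu\le\frac18\log H$. Starting from $S_\mu\ge d^{-C}$, this level is reached within time $CH^{1/4}\log d=o(H)$. Afterwards $S_\mu\ge\frac19\log H$. Since $T_1-T_0=o(H)$, all four $S_\mu$ are of order $\log H$ in the second half of the main run. The claims now follow from (9) and the bound on $\mathcal R$. ∎

**Proposition D.2.** *In case (ii), from time $T_1$ onward, $\operatorname{sgn}f(x)=x_3$ for every typical $x$.*

*Proof.* We maintain $b_j>0$, $\|\bar w_j\|\le b_j/\log^2d$ and $|a_j|/b_j\in[\frac12,2]$ for all $j$. On typical inputs, neuron $j$ is then active exactly when $x_3=\operatorname{sgn}a_j$. Both signs occur with probability $1-o(1)$, so this implies the claim.

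By symmetry, consider the positive neurons, and let sums run over them. On typical inputs with $x_3=1$,

$$f(x)=\gamma_++B^\top x,\qquad \gamma_+=\frac1p\sum_ja_jb_j,\qquad B=\frac1p\sum_ja_j\bar w_j.$$

Since $g$ decreases, $g(y\gamma_++yB^\top x)\,yB^\top x\le g(y\gamma_+)\,yB^\top x$. The right side has mean zero given $(y,x_3)$. So $\frac1p\sum_j\|\bar w_j\|^2$ grows at rate at most $C\delta H$, and $\|B\|\le C\delta_1$. Consequently

$$\hat v_j=\Gamma(\gamma_+)e_3+O(\delta_1),\qquad \Gamma(\gamma)=1-\lambda-\frac1{1+e^{-\gamma}} .$$

This gives $\dot\gamma_+=\frac1p\sum_j(a_j^2+b_j^2)\,(\Gamma(\gamma_+)+O(\delta_1))$. The function $\Gamma$ is decreasing, with a simple zero at $\gamma^*=\log\frac{1-\lambda}\lambda$. Hence $\gamma_+\le\gamma^*+C\delta_1$ at all times, and so $\dot b_j\ge-C\delta_1b_j$.

Thus $b_j$ never falls below $1-o(1)$ times an earlier value. It follows that $\|\bar w_j\|/b_j\le C\delta_1H=o(\log^{-2}d)$ and $Q_j\le C\delta Hb_j^2$. This closes the induction. ∎

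**Proof of Theorem 3.2.** The events of Lemma E.1 and Proposition B.2 hold together with probability $1-o(1)$. Part (i) follows from Propositions C.2 and D.1. Part (ii) follows from Propositions C.3 and D.2, since $T_1-T_0=o(H)$. In both cases, an input from either group is typical with probability $1-d^{-\omega(1)}$. ∎

## E Technical Lemmas

### E.1 High-Probability Events

**Lemma E.1.** *The following hold with probability $1-d^{-\omega(1)}$.*

*(i) Initially, every neuron has $\|w\|_\infty\le\theta d^{-1/2}\log d$ and $\|w_\perp\|_1\ge\theta\sqrt d/2$.*

*(ii) Always $|a|\le\|w\|$, $\|v\|\le2$ and $\|v-v^0\|\le\mathcal M$.*

*(iii) In the main run, $\|\hat v-v\|\le\delta$ and $\dot Q\le C\delta a^2$.*

*(iv) In the warm-up, fix polynomially many martingales with increments $O(d^{-1/2})$ and conditional variances $O(d^{-2})$. Each moves by $O(d^{-1/2}\log^2d)$ on every time interval.*

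*Proof.* Part (i) is concentration on the sphere.

For (ii), isotropy gives $\|\mathbb E[Yx]\|\le\|Y\|_{L^2}$ for any scalar $Y$. Also $|g-1|\le|f|$, and $\|f\|_{L^2}\le\mathcal M$ when all $|a_j|\le\|w_j\|$. A step changes $Q$ by $\eta^2(a^2\|\hat v\|^2-(w^\top\hat v)^2)$. This lies between $-\eta^2\|\hat v\|^2Q$ and $\eta^2a^2\|\hat v\|^2$. Since $\eta\|\hat v\|\le1$ in both parts of training, $Q$ stays nonnegative.

Part (iii) follows from the same identity and from Hoeffding's inequality in each coordinate, as $m\ge d\log^2(d)/\delta^2$.

For (iv), Freedman's inequality [6] bounds the probability of a deviation $z$ by $2\exp(-z^2/(2V+2Mz/3))$, where $V$ bounds the total conditional variance and $M$ bounds the increments. Here $V=O(\log d/d)$ and $M=O(d^{-1/2})$. ∎

Part (iv) covers the processes in Appendix B. Indeed, a warm-up step changes $a$, $Z$ and any predictable unit linear functional of $w$ by $O(Zd^{-1/2})$, with second moment $O(Z^2d^{-2})$. The same holds for $r$ when $r\asymp Z$. Each process is stopped when its inductive hypotheses first fail.

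### E.2 From Booleans to Gaussians

We use the Berry–Esseen theorem in the following form. For a unit vector $z$ and independent uniform signs $\xi$, the distribution function of $z^\top\xi$ differs from $\Phi$ by at most $C\|z\|_\infty$. The next lemma refines it by conditioning on large coordinates, as is also done in [8, 9].

**Lemma E.2.** *Let $z\in\mathbb R^n$ be a unit vector with $\|z\|_1\ge c_1\sqrt n$. Then every interval $\mathcal I$ satisfies*

$$|\Pr(z^\top\xi\in\mathcal I)-\Pr(G\in\mathcal I)|\le C(c_1)\big(\|z\|_\infty|\mathcal I|+n^{-1/2}\big).$$

*Proof.* Let $B=\{i:|z_i|\le2/(c_1\sqrt n)\}$. The other coordinates contribute at most $c_1\sqrt n/2$ to $\|z\|_1$, so $\|z_B\|\ge c_1/2$. Condition on those other coordinates and apply Berry–Esseen on $B$, at cost $O(n^{-1/2})$.

The function $t\mapsto\Pr(t+\|z_B\|G\in\mathcal I)$ has third derivative $O(|\mathcal I|)$. Replace the remaining signs by Gaussians one at a time. By Taylor's theorem, this costs $O(|\mathcal I|\sum_i|z_i|^3)=O(|\mathcal I|\,\|z\|_\infty)$. ∎

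### E.3 Gaussian Inequalities

**Lemma E.3.** *In (2), let $r=1$ and $u,k\ge0$, so that $N^2=u^2+k^2/2$.*

*(a) If $u\ge1$, then $uD+\frac34J\ge0$.*

*(b) $I+uJ\le\max(1,u^2)\,kP/4$.*

*(c) If $N\le1$, then $D\le0$ and $I-(1+N^2)D\ge\phi(1)N(N-u)$.*

*(d) Let $0<k\le u$ and $F=uP/(2k)+J$. Then $F\ge u\phi(u)$. If also $u\le1$, then $F\ge\phi(1)\min(1,N)$.*

*Proof.* (a) We have

$$uD+\tfrac34J=\tfrac12\phi(u)\int_0^ke^{-t^2/2}\sinh(ut)\big[u^2+\tfrac34-ut\coth(ut)\big]\,dt.$$

The bracket starts positive and decreases. So, as a function of $k$, the left side rises from $0$ and then falls to its limit. That limit is $\frac3{16}(2\Phi(u)-1)-\frac12u\phi(u)\ge0.127-0.121>0$.

(b) Use $\tanh(ut)\le ut$ in (2).

(c) Since $\cosh z\le e^{z^2/2}$, we have $h(k)\le e^{-(1-u^2)k^2/2}\le1$, so $D\le0$. Also $h$ decreases when $u\le1$, so $I\ge\frac14\phi(u)k^2h(k)$. Using $k^2/2=N^2-u^2$, we obtain

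$$I-(1+N^2)D\ge\tfrac12\phi(u)\big[k^2/2+1-h(k)\big].$$

Put $z=u/N$. The first term satisfies

$$\tfrac12\phi(u)\,k^2/2\ge N(N-u)\cdot\tfrac12(1+z)\phi(z).$$

The function $\frac12(1+z)\phi(z)$ is log-concave. Its values at $z=0,\frac13,1$ are $0.199\ldots$, $0.251\ldots$ and $\phi(1)$. This settles $z\ge\frac13$.

If $z\le\frac13$, then $u\le\frac13$. Since $k^2/2\le1$, concavity gives $1-h(k)\ge(1-e^{-8/9})k^2/2\ge k^2/4$. This gains a factor $\frac32$, and $\frac32\cdot0.199>\phi(1)$.

(d) Write $F=u\phi(u)B$, where

$$B=\frac1k\int_0^ke^{-t^2/2}\Big[\cosh(ut)+\frac k{2u}\sinh(ut)\Big]dt.$$

For $t\le k\le u$, the bracket is at least $\cosh(t^2)+t^2/2$. The function $\cosh z+z/2-e^{z/2}$ is convex on $[0,\infty)$ and has zero value and slope at $0$. So the bracket is at least $e^{t^2/2}$, and $B\ge1$.

Next suppose $u\le1\le N$, and put $z=1-u^2$. Then $z\le k^2/2\le u^2/2$, so $z\le\frac13$. Hence

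$$B\ge\frac1k\int_0^k\Big(1-\frac{t^2}2\Big)\Big(1+\frac{t^2}3+\frac{kt}2\Big)dt=1+\frac{7k^2}{36}-\frac{23k^4}{240}\ge1+\frac{k^2}{16}\ge1+\frac z8.$$

On the other hand,

$$\Big(\frac{\phi(1)}{u\phi(u)}\Big)^2=\frac{e^{-z}}{1-z}\le1+\frac{z^2}{2(1-z)}\le1+\frac z4\le B^2.$$

So $F\ge\phi(1)$.

Finally suppose $N<1$, and put $\rho=k/u\le1$. Then

$$\frac Fu=\int_0^\rho\Big[\Big(\frac1{2\rho}+\frac14\Big)\phi(u(1-t))+\Big(\frac1{2\rho}-\frac14\Big)\phi(u(1+t))\Big]dt.$$

For fixed $\rho$ this is nonincreasing in $u$. Therefore $F(u,k)\ge NF(u/N,k/N)\ge N\phi(1)$. ∎

## F Limitations

The initialization is polynomially small, and the warm-up ends before the output becomes appreciable. We do not analyze single-sample SGD continued beyond that point. In particular, the constant $\sqrt{2/(\pi e)}$ is a limit for the warm-ups studied here and not for all schedules.

Theorem 3.2 does not decide the boundary case $2\beta\Delta=1$, or the high-noise region where $2\beta\Delta>1$ and $\varepsilon\zeta\ge2/(\pi e)$. The results are asymptotic, so they do not conflict with the escapes observed at moderate $d$ in the simulations of [9]. We have not optimized the exponents in Assumption 3.1.
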